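\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\PP}{\mathcal P}

\title{The Convergence Rate of Accelerated Proximal Gradient Methods with Stepsizes above $1/L$ for Convex Composite Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated proximal gradient method for $m$ convex composite objectives has merit rate $O(N^{-2})$ for stepsizes up to $1/L$. We determine what happens just above $1/L$. With one objective a small excess is harmless. With $m\ge2$ objectives every excess destroys the acceleration. For the stepsize $1/((1-\eps)L)$ with $0<\eps\le c_0/m$, where $c_0$ is an absolute constant, the largest merit value from iteration $N$ onward has exact worst-case order $N^{-1/(2^m-1)}$. The best of the first $N$ merit values has exact order $N^{-2^{m-1}/(2^m-1)}$. For two objectives these orders are $N^{-1/3}$ and $N^{-2/3}$, both slower than the $O(1/N)$ rate without momentum. The upper bounds hold for arbitrary momentum coefficients in $[0,1]$. The lower bounds hold for every $\eps\in(0,1)$ and cover the classical rule, all rational rules, and root rules driven by the observed displacements. For $m\ge10$ and $\eps\ge3/m$ the method can cycle away from the weak Pareto set in $\R^3$, so the order $1/m$ of the stepsize margin is also exact.
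\end{abstract}

\noindent\textbf{Keywords:} composite multiobjective optimization, accelerated proximal gradient method, long stepsizes, worst-case rate, cycles

\noindent\textbf{MSC Classification:} 65K05, 90C25, 90C29, 90C60

\section{Introduction}\label{sec:intro}

This paper concerns the problem
\begin{equation}\label{eq:problem}
 \min_{x\in\R^n}F(x)=\bigl(F_1(x),\ldots,F_m(x)\bigr),\qquad F_i=f_i+g_i,
\end{equation}
where the $f_i$ are convex with $L$-Lipschitz gradients and the $g_i$ are proper, closed and convex. The proximal gradient method for \eqref{eq:problem} is due to Tanabe, Fukuda and Yamashita \cite{tfy19}. It drives a merit value $U_k$ to zero at the rate $O(1/k)$ \cite{tfy23rate}. Their accelerated version \cite{tfy23acc}, which reduces to FISTA \cite{bt} for $m=1$, has the rate $O(k^{-2})$.

The accelerated rate is insensitive to the choice of momentum. It holds for a two-parameter root recurrence \cite{tfy22}, and Huang \cite{huang} obtains $o(k^{-2})$ even when the two parameters depend on the trajectory. Related smooth methods are analysed in \cite{sp,yin}. In all these results the stepsize $1/\ell$ satisfies $\ell\ge L$. In Huang's analysis of general stepsizes, this condition makes the defect in the one-step energy inequality nonnegative.

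We ask whether the rate is equally insensitive to the stepsize. Suppose that $L$ has been slightly underestimated, so that
\begin{equation}\label{eq:eps}
 \ell=(1-\eps)L,\qquad 0<\eps<1 .
\end{equation}
One would expect little to change. On a single quadratic, the limiting FISTA recurrence is stable for all stepsizes below $4/(3L)$. For a general single objective, and for several objectives without momentum, the usual rates survive a small $\eps$ (Proposition~\ref{prop:compare}).

With both momentum and several objectives, the outcome is different. The worst-case exponent drops at $\eps=0$ from $2$ to $1/(2^m-1)$. Table~\ref{tab} lists the regimes.

\begin{table}[ht]
\centering\small
\caption{Worst-case merit values for $\beta_k=(k-1)/(k+\alpha-1)$ with $\alpha>3$, under Assumption~\ref{ass}. The last three rows hold for every $\alpha>0$.}\label{tab}
\medskip
\begin{tabular}{@{}lllll@{}}
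\toprule
Objectives & Stepsize & $\sup_{k\ge N}U_k$ & $\min_{k\le N}U_k$ & Source\\
\midrule
$m\ge1$ & $\ell\ge L$ & $O(N^{-2})$ & $O(N^{-2})$ & \cite{tfy22,huang}\\
$m=1$ & $0<\eps\le\eps_\alpha$ & $O(N^{-2})$ & $O(N^{-2})$ & Proposition~\ref{prop:compare}\\
$m=2$ & $0<\eps\le c_0/2$ & $\Theta(N^{-1/3})$ & $\Theta(N^{-2/3})$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
$m\ge2$ & $0<\eps\le c_0/m$ & $\Theta(N^{-1/(2^m-1)})$ & $\Theta(N^{-2^{m-1}/(2^m-1)})$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
$m\ge10$ & $\eps\ge3/m$ & no decay & no decay & Theorem~\ref{thm:cycle}\\
\bottomrule
\end{tabular}
\end{table}

The cause is a transfer of energy between objectives. An objective that is locally linear can turn the trajectory and lengthen the step. If the other objectives are curved there, their linear models predict a decrease that does not occur, so they do not block the step. By convexity, an objective that becomes active at step length $V$ can afterwards decrease by an amount of order $V$, and no more. This is enough to raise the kinetic energy from order $V^2$ to order $V$. Each additional objective can take one more square root.

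The main results are as follows.
\begin{itemize}
\item For $\eps\le c_0/m$ we prove the upper bounds of Table~\ref{tab} for all momentum sequences, including adaptive and restarted ones (Theorem~\ref{thm:upper}). We know of no earlier guarantee for the accelerated multiobjective method with a fixed $\ell<L$.
\item For every $\eps\in(0,1)$ and $m\ge2$ we prove matching lower bounds (Theorem~\ref{thm:lower}). They apply whenever $1-\beta_k=O(1/k)$, even if $\beta_k$ depends on the lengths of the previous steps.
\item For $m\ge10$ and $\eps\ge3/m$ we construct a problem in $\R^3$ on which the merit values stay bounded away from zero (Theorem~\ref{thm:cycle}).
\end{itemize}

Several tools come from earlier work. Our defects are componentwise versions of those that Huang \cite{huang} introduced for the critical parameter $\alpha=3$. Building objectives from a prescribed trajectory is the interpolation method of performance estimation \cite{thg}. Cycles as counterexamples for scalar inertial methods appear in \cite{lrp,gdt}, and the use of a regular polygon together with a squared distance function follows Goujaud, Taylor and Dieuleveut \cite{gtd}. The multiobjective lower bounds of Sampaio \cite{sampaio} are obtained by embedding scalar instances, whereas the effect studied here is absent for $m=1$.

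Sections~\ref{sec:prelim} and~\ref{sec:method} describe the setting and the method, and Section~\ref{sec:key} proves the common estimates. The three theorems are proved in Sections~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:cycle}. Section~\ref{sec:conclusion} states what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $X=\bigcap_i\operatorname{dom}g_i$ and $x^0\in X$. The merit function
\[
 u_0(x)=\sup_{z\in X}\min_{i}\{F_i(x)-F_i(z)\},\qquad x\in X,
\]
is nonnegative and vanishes exactly at the weakly Pareto optimal points. We write $U_k=u_0(x^k)$. For $\ell<L$ the iterates need not satisfy $F(x^k)\le F(x^0)$, so we measure the size of the problem with a larger level set.

\begin{assumption}\label{ass}
The set $\mathcal S_0=\{x\in X:\sum_iF_i(x)\le\sum_iF_i(x^0)\}$ has diameter at most $\sqrt R$.
\end{assumption}

This implies the geometric assumption of \cite{tfy22,huang} with a constant at most $R$. Let $\PP_m(L,R)$ be the class of problems \eqref{eq:problem}, in any finite dimension and together with a starting point, that satisfy Assumption~\ref{ass}. Rescaling $x$ and $F$ changes $L$ and $R$ but preserves $\eps$ and $U_k/(LR)$. \emph{In all lemmas and proofs we take $L=1$, so that $\ell=1-\eps$.} We put
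\[
 p=\frac1{2^m-1},\qquad\text{so that}\qquad 2^{m-1}p=\frac{1+p}2 .
\]

A \emph{momentum sequence} is any sequence $\beta_k\in[0,1]$ with $\beta_0=\beta_1=0$. A \emph{rule of type $A$} produces a momentum sequence in which $\beta_k$ is a function of $k$ and of the lengths $\norm{x^j-x^{j-1}}$, $j\le k$, and always satisfies
\begin{equation}\label{eq:typeA}
 k(1-\beta_k)\le A .
\end{equation}
The rational rule $\beta_k=(k-1)/(k+\alpha-1)$ has type $\max\{1,\alpha\}$. The root rule of \cite{tfy22,huang} is
\[
 t_1=1,\qquad t_{k+1}=\sqrt{t_k^2-a_kt_k+b_k}+\tfrac12,\qquad \beta_k=\frac{t_k-1}{t_{k+1}} .
\]
If $0\le a_k\le a^*<1$ and $a_k^2/4\le b_k\le1/4$, then $(1-a^*)/2\le t_{k+1}-t_k\le1$. The root rule therefore has type $4/(1-a^*)$ whenever its parameters are computed from the step lengths. This includes FISTA's rule and the history-dependent rule tested in \cite{huang}.

For a differentiable $f$ let $B_f(u,y)=f(u)-f(y)-\ip{\nabla f(y)}{u-y}$. If $f$ is convex with $1$-Lipschitz gradient, then so is $\frac12\norm\cdot^2-f$, and \cite[Theorem~2.1.5]{nesterov}
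\begin{equation}\label{eq:smooth}
 \tfrac12\norm{\nabla f(u)-\nabla f(y)}^2\le B_f(u,y)\le\tfrac12\norm{u-y}^2 .
\end{equation}
For $\lambda$ in the unit simplex, a subscript $\lambda$ denotes the weighted sum, as in $F_\lambda=\sum_i\lambda_iF_i$.

\section{Accelerated proximal gradient methods with long stepsizes}\label{sec:method}

\subsection{Subproblem and optimality condition}

For $x\in X$ and $y\in\R^n$ put
\[
 \phi_i(z)=f_i(y)+\ip{\nabla f_i(y)}{z-y}+g_i(z)-F_i(x),\qquad \psi=\max_i\phi_i .
\]
Let $p_\ell(x,y)$ be the unique minimizer of the closed, strongly convex function $\psi+\frac\ell2\norm{\cdot-y}^2$.

\begin{lemma}\label{lem:kkt}
Let $x^+\in X$ and $\xi=\ell(y-x^+)$. Then $x^+=p_\ell(x,y)$ if and only if some $\lambda$ in the unit simplex satisfies
\begin{equation}\label{eq:kkt}
 \phi_\lambda(z)\ge\psi(x^+)+\ip{\xi}{z-x^+}\qquad(z\in X).
\end{equation}
In that case $\phi_i(x^+)=\psi(x^+)$ whenever $\lambda_i>0$.
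\end{lemma}
\begin{proof}
Optimality means $\xi\in\partial\psi(x^+)$, which follows from \eqref{eq:kkt}. Conversely, if $\xi\in\partial\psi(x^+)$, the convex functions $\phi_i-\psi(x^+)-\ip\xi{\cdot-x^+}$ are finite on $X$ and never all negative. The set of vectors lying above one of their value vectors is then convex and disjoint from the open negative orthant. Separation gives $\lambda$. For the last claim take $z=x^+$.
\end{proof}

\subsection{The iteration}

Starting from $x^{-1}=x^0$, the method of \cite{tfy23acc,tfy22,huang} computes
\begin{equation}\label{eq:method}
 y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=p_\ell(x^k,y^k),\qquad k\ge0 .
\end{equation}
Let $\lambda^k$ be a multiplier for step $k$, and write
\begin{gather*}
 v^k=x^k-x^{k-1},\qquad q_k=\tfrac\ell2\norm{v^k}^2,\qquad \eta_k=1-\beta_k^2,\\
 r_k=x^{k+1}-y^k,\qquad \xi_k=-\ell r_k,\qquad \rho_k=\tfrac12\norm{r_k}^2 .
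\end{gather*}

\section{Key inequalities and energy function}\label{sec:key}

\begin{definition}
The energy of objective $i$ is $E_i^k=F_i(x^k)+q_k$. Its defect $h_i^k$ is defined by
\begin{equation}\label{eq:energy}
 E_i^{k+1}=E_i^k+\eps\rho_k-h_i^k .
\end{equation}
We put $\bar h_k=\sum_i\lambda_i^kh_i^k$, $\ S(j,N)=\sum_{k=j}^{N-1}\rho_k$ and $H_i(j,N)=\sum_{k=j}^{N-1}h_i^k$.
\end{definition}

The first lemma shows that $\eps\rho_k$ is the only source of energy.

\begin{lemma}\label{lem:basic}
For all $k\ge0$ and all $i,j$:
\begin{enumerate}[label=(\roman*)]
\item $h_i^k\ge\eta_kq_k\ge0$, and $h_i^k\le h_j^k+\rho_k$ if $\lambda_i^k>0$;
\item $F_{\lambda^k}(x^{k+1})-F_{\lambda^k}(z)\le\norm{r_k}\,\norm{x^{k+1}-z}$ for $z\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\lambda=\lambda^k$ and $\omega=\ip{\xi_k}{v^{k+1}}-\psi(x^{k+1})$. We have
\[
 \beta_k^2q_k-q_{k+1}=\ip{\xi_k}{v^{k+1}}+\ell\rho_k,\qquad
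 F_i(x^{k+1})-F_i(x^k)=\phi_i(x^{k+1})+B_{f_i}(x^{k+1},y^k).
\]
Therefore
\begin{equation}\label{eq:split}
 h_i^k=\eta_kq_k+\omega+\bigl[\psi(x^{k+1})-\phi_i(x^{k+1})\bigr]+\bigl[\rho_k-B_{f_i}(x^{k+1},y^k)\bigr].
\end{equation}
Taking $z=x^k$ in \eqref{eq:kkt} gives $\omega\ge B_{f_\lambda}(x^k,y^k)\ge0$. The first bracket is nonnegative and vanishes if $\lambda_i>0$. The second lies in $[0,\rho_k]$. This proves (i).

Decompose $r_k=d_1+d_2+d_3$, where
\[
 d_1=r_k-\nabla f_\lambda(x^{k+1})+\nabla f_\lambda(y^k),\quad
 d_2=\nabla f_\lambda(x^k)-\nabla f_\lambda(y^k),\quad
 d_3=\nabla f_\lambda(x^{k+1})-\nabla f_\lambda(x^k).
\]
Average \eqref{eq:split} with the weights $\lambda_i$, and apply \eqref{eq:smooth} to $\frac12\norm\cdot^2-f_\lambda$ and to $f_\lambda$. This gives
\begin{equation}\label{eq:d12}
 \tfrac12\norm{d_1}^2+\tfrac12\norm{d_2}^2\le\bar h_k .
\end{equation}
Put $\zeta_k=\xi_k+\nabla f_\lambda(x^{k+1})-\nabla f_\lambda(y^k)=\eps r_k-d_1$. Adding $B_{f_\lambda}(z,y^k)$ to \eqref{eq:kkt} yields
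\begin{equation}\label{eq:subgrad}
 F_\lambda(z)\ge F_\lambda(x^{k+1})+\ip{\zeta_k}{z-x^{k+1}}+B_{f_\lambda}(z,x^{k+1})\qquad(z\in X).
\end{equation}
Inequality \eqref{eq:smooth} for $\frac12\norm\cdot^2-f_\lambda$, used in both directions, gives $\norm{d_1}^2\le\ip{d_1}{r_k}$. Thus $\norm{d_1-r_k/2}\le\norm{r_k}/2$ and $\norm{\zeta_k}\le\norm{r_k}$, which proves (ii).
\end{proof}

At a single step the defects can vanish although $\rho_k>0$. Over an interval, however, the weighted defects control the source term.

\begin{lemma}\label{lem:hidden}
If $\eps\le1/20$, then for $0\le j<N$,
\[
 S(j,N)\le6(q_{j+1}+q_N)+186\sum_{k=j}^{N-1}\bar h_k .
\]
\end{lemma}
\begin{proof}
Let $\delta_k=F_{\lambda^k}(x^{k+1})-F_{\lambda^k}(x^k)$. By \eqref{eq:energy},
\[
 -\delta_k\le q_{k+1}+\bar h_k,\qquad F_i(x^{k+1})-F_i(x^k)\le\delta_k+\bar h_k\quad\text{for all }i .
\]
Using \eqref{eq:subgrad} at $z=x^k$ and at $z=x^{k+2}$, we obtain
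\[
 \tfrac12\norm{d_3}^2\le\ip{\zeta_k}{v^{k+1}}-\delta_k,\qquad \ip{\zeta_k}{v^{k+2}}\le\delta_{k+1}+\bar h_{k+1}.
\]
The first of these and \eqref{eq:d12} give
\begin{equation}\label{eq:third}
 \tfrac13\rho_k\le\bar h_k+\ip{\zeta_k}{v^{k+1}}-\delta_k .
\end{equation}
Now $v^{k+1}=v^{k+2}-r_{k+1}+(1-\beta_{k+1})v^{k+1}$, and $\frac14(1-\beta_{k+1})^2\norm{v^{k+1}}^2\le\eta_{k+1}q_{k+1}\le\bar h_{k+1}$. By Young's inequality,
\[
 \ip{\zeta_k}{v^{k+1}}\le\delta_{k+1}+2\bar h_{k+1}+7\norm{\zeta_k}^2+\tfrac1{12}\rho_{k+1}.
\]
Use this in \eqref{eq:third} for $j\le k\le N-2$. For $k=N-1$ use $\ip{\zeta_k}{v^N}\le\norm{\zeta_k}^2+q_N$. The $\delta_k$ telescope, and $\norm{\zeta_k}^2\le4\eps^2\rho_k+4\bar h_k$ by \eqref{eq:d12}. Hence
\[
 \tfrac13S(j,N)\le q_{j+1}+q_N+31\sum_{k=j}^{N-1}\bar h_k+\bigl(\tfrac1{12}+28\eps^2\bigr)S(j,N).
\]
Since $28\eps^2\le1/12$, the lemma follows.
\end{proof}

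\begin{lemma}\label{lem:level}
Let $\eps\le1/(192m)$, and let Assumption~\ref{ass} hold with $R=1$. Then all iterates lie in $\mathcal S_0$. The numbers $\gamma_k=\norm{r_k}+q_{k+1}$ are at most $3$, and for $N>k$,
\begin{align}
 U_N+q_N&\le\gamma_k+\eps S(k+1,N),\label{eq:Ubound}\\
 q_N+\sum_i\lambda_i^kH_i(k+1,N)&\le\gamma_k+\eps S(k+1,N).\label{eq:budget}
\end{align}
\end{lemma}
\begin{proof}
We have $\bar h_k\le\sum_ih_i^k$, and $q_1\le\bar h_1$ because $\beta_1=0$. Lemma~\ref{lem:hidden} therefore gives $S(0,N)\le192\sum_i(q_N+H_i(0,N))$ for $N\ge1$. By \eqref{eq:energy},
\[
 \sum_i\bigl(F_i(x^N)-F_i(x^0)\bigr)=m\eps S(0,N)-\sum_i\bigl(q_N+H_i(0,N)\bigr)\le0 .
\]
So $x^N\in\mathcal S_0$, $\norm{v^N}\le1$ and $\gamma_k\le3$.

Only points with $F(z)\le F(x^{k+1})$ matter in $U_{k+1}$, and these lie in $\mathcal S_0$. Lemma~\ref{lem:basic}(ii) thus gives $U_{k+1}\le\norm{r_k}$, and also $F_{\lambda^k}(x^{k+1})-F_{\lambda^k}(x^N)\le\norm{r_k}$. Both inequalities of the lemma now follow from
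$E_i^N+H_i(k+1,N)=E_i^{k+1}+\eps S(k+1,N)$.
\end{proof}

\section{Convergence rate for \texorpdfstring{$\eps\le c_0/m$}{small excess}}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $c_0=5\cdot10^{-7}$ and $0<\eps\le c_0/m$. There is a constant $C_m$, depending only on $m$, such that for every problem in $\PP_m(L,R)$, every momentum sequence and every $N\ge1$,
\[
 U_N+q_N\le C_mLR\,N^{-p},\qquad \min_{1\le k\le N}U_k\le C_mLR\,N^{-(1+p)/2}.
\]
\end{theorem}

The value of $c_0$ has not been optimized. Until the end of the proof we assume these hypotheses with $R=1$, and $C$ denotes constants that depend only on $m$. The first lemma shows that at most $m-1$ square roots can occur.

\begin{lemma}\label{lem:roots}
For every $k\ge0$, $\ S(k+1,\infty)\le C\gamma_k^{\,2^{1-m}}$.
\end{lemma}
\begin{proof}
\emph{Marked steps.} Let $\tau=1/1200$. We maintain a set $J$ of objectives, a vector $w\in\R^m_+$ and a counter $t$, initially $\varnothing$, $0$ and $0$. They determine
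\[
 J'=\{i:w_i>\tau t/m\},\qquad I=J\cup J' .
\]
Scan the steps $l=k,k+1,\ldots$, and mark $l$ if $\sum_{i\notin I}\lambda_i^l\ge3\tau$. At a marked step, if $\lambda_i^l\ge\tau$ for some $i\notin I$, add one such $i$ to $J$. Otherwise add $\lambda_i^l$ to $w_i$ for every $i\notin I$, and increase $t$ by one.

The number of marks is $|J|+t$. We show by induction that it never exceeds $m$. The sets $J$ and $J'$ are disjoint, because $w_i$ is frozen once $i\in J$ and the threshold never decreases. Since $t\le m$ before each update, an increment raises $w_i$ from at most $\tau$ to at most $2\tau$. After the update, therefore,
\[
 3\tau t\le\sum_iw_i\le2\tau|J'|+\tau t .
\]
Thus $t\le|J'|$ and $|J|+t\le|I|\le m$.

\emph{Between two marks.} Let $k=k_1<\dots<k_s$ be the marked steps, where $s\le m$, and put $k_{s+1}=\infty$. Define
\[
 \Sigma(N)=S(k+1,N),\qquad \hat\gamma_j=\max\{\gamma_{k_1},\ldots,\gamma_{k_j},\Sigma(k_j+1)\}.
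\]
Fix $j$ and a finite $N$ with $k_j+1<N\le k_{j+1}$. Write $Z=\hat\gamma_j+\eps\Sigma(N)$ and $H_i=H_i(k_j+1,N)$. By \eqref{eq:budget}, $q_{k_j+2}$ and $q_N$ are at most $Z$, and $\sum_i\lambda_i^lH_i\le Z$ for each $l\in\{k_1,\ldots,k_j\}$. For the state after the $j$th mark, it follows that $H_i\le Z/\tau$ for $i\in J$ and that $\sum_iw_iH_i\le tZ$. Hence
\[
 \sum_{i\in I}H_i\le2mZ/\tau .
\]
The steps $k_j<l<N$ are unmarked and $I\ne\varnothing$, so Lemma~\ref{lem:basic}(i) gives $\bar h_l\le\sum_{i\in I}h_i^l+3\tau\rho_l$. As $186\cdot3\tau<1/2$, Lemma~\ref{lem:hidden} yields
\[
 S(k_j+1,N)\le2(12+372m/\tau)Z\le10^6mZ .
\]
Since $10^6m\eps\le1/2$, the term $\eps\Sigma(N)$ in $Z$ can be absorbed. We obtain
\begin{equation}\label{eq:between}
 \Sigma(k_{j+1})\le C\hat\gamma_j .
\end{equation}
This also holds trivially if $k_{j+1}=k_j+1$.

\emph{At the next mark.} Let $l=k_{j+1}<\infty$. By \eqref{eq:budget},
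\[
 \rho_l\le4(q_l+q_{l+1})\le8\bigl(\hat\gamma_j+\eps\Sigma(l)+\eps\rho_l\bigr).
\]
So $\rho_l$, $q_{l+1}$ and $\Sigma(l+1)$ are at most $C\hat\gamma_j$, and $\hat\gamma_{j+1}\le C(\hat\gamma_j+\hat\gamma_j^{1/2})$. Starting from $\hat\gamma_1=\gamma_k\le3$, at most $m-1$ such steps give $\hat\gamma_s\le C\gamma_k^{2^{1-m}}$. Now apply \eqref{eq:between} with $j=s$.
\end{proof}

The second lemma finds a small $\gamma_k$ in every window. Put $T_K=S(K,\infty)$.

\begin{lemma}\label{lem:window}
For every $K\ge1$ there is $k\in[K,2K)$ with $\gamma_k\le1/K+3\sqrt{T_K/K}$.
\end{lemma}
\begin{proof}
Let $Q_k=\norm{v^k}-\ip{v^k}{x^k-x^0}\in[0,2]$. From $v^{k+1}=\beta_kv^k+r_k$ we get
\[
 Q_{k+1}+\norm{v^{k+1}}^2\le\beta_kQ_k+2\norm{r_k}\le Q_k+2\norm{r_k}.
\]
Summing over $K\le k<2K$ gives $\sum\gamma_k\le1+2\sum\norm{r_k}\le1+2\sqrt{2KT_K}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
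The two lemmas give $T_1\le C$ and
\[
 T_{2K}\le C\bigl(1/K+3\sqrt{T_K/K}\bigr)^{2^{1-m}} .
\]
Suppose that $T_K\le BK^{-p}$ with $B\ge1$. Since $(1+p)2^{-m}=p$, we get $T_{2K}\le CB^{2^{-m}}K^{-p}$. This is at most $B(2K)^{-p}$ if $B=B(m)$ is large. By induction, $T_K\le BK^{-p}$ for all powers of two.

For $N\ge2$ choose a power of two with $2K\le N<4K$. Lemma~\ref{lem:window} gives $k\in[K,N)$ with $\gamma_k\le CN^{-(1+p)/2}$. By \eqref{eq:Ubound}, $U_{k+1}\le\gamma_k$ and $U_N+q_N\le\gamma_k+\eps T_K\le CN^{-p}$. For $N=1$ use $\gamma_0\le3$.
\end{proof}

The next proposition is included only for comparison. It shows that the slowdown requires both momentum and several objectives.

\begin{proposition}\label{prop:compare}
The following bounds hold uniformly on $\PP_m(L,R)$.
\begin{enumerate}[label=(\roman*)]
\item If $\beta_k\equiv0$ and $\eps<1/2$, then $U_N\le C_\eps LR/N$.
\item For the rational rule with $\alpha>3$ there is $\eps_\alpha>0$ such that $U_N\le C_\alpha LR/N^2$ if $m=1$ and $\eps\le\eps_\alpha$.
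\end{enumerate}
\end{proposition}
\begin{proof}
Let $R=1$.

(i) Lemma~\ref{lem:basic}(i) gives $F_i(x^{k+1})\le F_i(x^k)-(1-2\eps)\rho_k$. So the iterates lie in $\mathcal S_0$ and $U_{k+1}\le\norm{r_k}\le1$. Thus $U_{k+1}+(\frac12-\eps)U_{k+1}^2\le U_k$. As long as $U_{k+1}>0$, the difference $1/U_{k+1}-1/U_k$ is therefore bounded below by a positive constant.

(ii) Here constants depend on $\alpha$. Let $x^*$ minimize $F$ and let $t_k=(k+\alpha-2)/(\alpha-1)$. Then $t_k^2-t_{k+1}^2+t_{k+1}\ge3ck$ for some $c>0$. From \eqref{eq:kkt} and \eqref{eq:smooth},
\[
 F(x^{k+1})-F(z)\le\tfrac\ell2\bigl(\norm{y^k-z}^2-\norm{x^{k+1}-z}^2\bigr)+\eps\rho_k .
\]
Take $z=x^k+(x^*-x^k)/t_{k+1}$, multiply by $t_{k+1}^2$, and add $c(k+1)^2$ times \eqref{eq:energy}. For $k\ge1$ we have $\eta_k\ge(6k+3)/(k+2)^2$, and hence $(2k+1)q_k\le\frac34(k+1)^2\bar h_k$. It follows that
\[
 W_k=t_k^2U_k+\tfrac\ell2\norm{t_kx^k-(t_k-1)x^{k-1}-x^*}^2+ck^2(U_k+q_k)
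\]
satisfies $W_{k+1}\le W_k-\frac c4k^2\bar h_k+C\eps k^2\rho_k$. By Lemma~\ref{lem:hidden} and the same bound on $q_k$,
\[
 \sum_{k=1}^{N-1}k^2\rho_k=\sum_{j=1}^{N-1}(2j-1)S(j,N)\le C\Bigl(N^2q_N+\sum_{k=1}^{N-1}k^2\bar h_k\Bigr).
\]
For small $\eps$ the source terms are absorbed, so $t_N^2U_N\le W_1$. Lemma~\ref{lem:level} gives $W_1\le C$.
\end{proof}

\section{Lower bounds for every \texorpdfstring{$\eps>0$}{positive excess}}\label{sec:lower}

\subsection{Main result and interpolation}

\begin{theorem}\label{thm:lower}
Let $m\ge2$, $0<\eps<1$ and $A\ge1$. There is $c=c(m,\eps,A)>0$ with the following property. For every rule of type $A$, all $L,R>0$ and every $N\ge1$, some problem in $\PP_m(L,R)$ satisfies both
\[
 \sup_{k\ge N}U_k\ge cLR\,N^{-p}\qquad\text{and}\qquad\min_{0\le k\le N}U_k\ge cLR\,N^{-(1+p)/2}.
\]
\end{theorem}

We prescribe a trajectory and its objective values, and then build the objectives by the next lemma. For a function $\Phi$ write $\Delta_k\Phi=\Phi(x^{k+1})-\Phi(x^k)$.

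\begin{lemma}\label{lem:interp}
Let $Z\subset\R^n$ be finite, let $\Phi_1,\ldots,\Phi_m:Z\to\R$, and let $g_i$ be the convex envelope of $\Phi_i$, with domain $\conv Z$. Let $(x^k)$ be a finite or infinite sequence in $Z$. Define $y^k$ as in \eqref{eq:method} and put $\xi_k=\ell(y^k-x^{k+1})$. Give each step a label $i_k\in\{1,\ldots,m\}$. Let $K_i\supset Z\cup\{y^k:i_k=i\}$ be closed and convex, and put $f_i=\frac12\dist^2(\cdot,K_i)$. Suppose that for all $k$:
\begin{enumerate}[label=(\alph*)]
\item $g_i(x^k)=\Phi_i(x^k)$ for all $i$;
\item $\Phi_{i_k}(z)\ge\Phi_{i_k}(x^{k+1})+\ip{\xi_k}{z-x^{k+1}}$ for all $z\in Z$;
\item $\Delta_k\Phi_j-f_j(y^k)\le\Delta_k\Phi_{i_k}$ for all $j\ne i_k$.
\end{enumerate}
Then $(x^k)$ is generated by \eqref{eq:method}. Moreover $F_i\le\Phi_i$ on $Z$, with equality at the iterates.
\end{lemma}
\begin{proof}
Each $f_j$ is convex, vanishes on $\conv Z$, and has the $1$-Lipschitz gradient $y\mapsto y-P_{K_j}y$, where $P_{K_j}$ is the projection. Since $x^{k+1}\in K_j$, the projection inequality gives
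\[
 f_j(y^k)+\ip{\nabla f_j(y^k)}{x^{k+1}-y^k}\le-f_j(y^k).
\]
Since $y^k\in K_{i_k}$, we have $\phi_{i_k}=g_{i_k}-g_{i_k}(x^k)$. By (a) and (c), $\psi(x^{k+1})=\phi_{i_k}(x^{k+1})$. The affine minorant in (b) is also a minorant of $g_{i_k}$. Hence \eqref{eq:kkt} holds with all weight on $i_k$.
\end{proof}

\subsection{The track}

We fix constants in the following order: a small absolute $\mu>0$; a small $\theta>0$, with $\theta\le\mu$ and $\theta^2\le\eps/4$; the number $\kappa=\eps\theta^2/2$; a large $\Lambda$; and a small $\delta>0$. Each of $\theta,\Lambda,\delta$ may depend on $\eps$, $A$ and its predecessors. Finally $V_1>0$ is small, and
\begin{equation}\label{eq:scales}
 V_i=\delta\sqrt{V_{i-1}},\qquad G_i=\delta V_{i-1}\quad(2\le i\le m),\qquad G_1=0 .
\end{equation}
Below, $O(\cdot)$ hides absolute constants. The symbol $o(1)$ refers to $V_1\to0$ and is uniform in the step and in the rule.

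We work in the Hilbert space $L^2(\R)\oplus\R e_1\oplus\R e_2$, with $e_1,e_2$ of unit length. Only finitely many points will be used, and we restrict to their span at the end. Vectors orthogonal to $e_1$ are called \emph{horizontal}. Let $\Gamma(s)=(2/\pi)^{1/4}\exp(-(\cdot-s)^2)\in L^2(\R)$ and $\nu(s)=-\Gamma''(s)$. Then
\[
 \ip{\Gamma(s)}{\Gamma(t)}=e^{-(t-s)^2/2},\qquad
 \ip{\nu(s)}{\Gamma(t)}=\varrho(t-s),\quad\text{where }\varrho(t)=(1-t^2)e^{-t^2/2}.
\]
In particular $\norm\Gamma=\norm{\Gamma'}=1$, $\norm\nu^2=3$ and $\nu\perp\Gamma'$.

Let $\varphi(t)=t(1-t)^3$ on $[0,1]$ and $\varphi=0$ elsewhere. Given a finite set $\mathcal C\subset[1,\infty)$ of \emph{corners} at mutual distances at least $1$, the \emph{track} is the horizontal curve
\[
 Y(s)=\Gamma(s)-\mu e^{-s}e_2-\theta\sum_{c\in\mathcal C}\varphi(s-c)\nu(c),\qquad s\ge0 .
\]
Away from the corners, $Y$ is $C^2$, and $Y-\Gamma$ and its first two derivatives are $O(\mu)$. At a corner $c$, the derivative $Y'$ jumps by $-\theta\nu(c)$. Adding a corner at $c$ leaves $Y$ unchanged on $[0,c]$, so corners can be added while the trajectory is being built.

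\begin{lemma}\label{lem:track}
Every track has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Let $\hat\nu=\nu(s)+O(\mu)$. Then $t\mapsto\ip{\hat\nu}{Y(t)}+t^2$ is concave on $\{t\ge0:|t-s|\le1/4\}$. Moreover $\ip{\hat\nu}{Y(s)-z}\ge1/20$ if $z=0$, or if $\norm{z-Y(t)}\le\mu$ for some $t$ with $|t-s|\ge1/4$.
\item Let $0<h,h'=o(1)$, with no corner in $(s-h',s)\cup(s,s+h)$. Let $u'$ and $u$ be the unit directions of the chords over $[s-h',s]$ and $[s,s+h]$. Then
\[
 u^\perp:=u'-\ip{u'}uu=\Bigl(\tfrac{h+h'}2+\theta\,\mathbf 1_{s\in\mathcal C}\Bigr)\bigl(\nu(s)+O(\mu)\bigr).
\]
\item Let $u_0$ be the unit direction of the chord over $[0,h_0]$, where $h_0=o(1)$. Then $\ip{u_0}{Y(t)-Y(h_0)}\ge0$ for $t\ge h_0$, and $\ip{u_0}{-Y(h_0)}\ge\mu^2/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\varrho''\le-5/2$ on $[-1/4,1/4]$, $\varrho\le0.91$ outside that interval, and $\varrho(0)=1$. A corner $c$ with $|c-s|\le1/4$ changes the derivative of $\ip{\hat\nu}{Y}$ by $\theta(\varrho''(c-s)+O(\mu))<0$. Both claims follow for small $\mu$.

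(ii) Let $d'$ and $d$ be the difference quotients of $Y$ over the two intervals. Both equal $\Gamma'(s)+O(\mu)$. By Taylor's formula, $d'-d$ has the form claimed for $u^\perp$. The vector $u^\perp$ is the component of $(d'-d)/\norm{d'}$ orthogonal to $d$, and $\nu(s)\perp\Gamma'(s)$.

(iii) For $t\le1/2$ we have $\ip{Y'(0)}{Y'(t)}=\varrho(t)+\mu^2e^{-t}\ge1/2$. For $t\ge1/2$ and small $\theta$,
\[
 \ip{Y'(0)}{Y(t)-Y(0)}=te^{-t^2/2}+\mu^2(1-e^{-t})+O(\theta)\ge\mu^2/4 .
\]
Also $\ip{Y'(0)}{-Y(0)}=\mu^2$. The claims follow because $Y$ and $Y'$ are bounded and $u_0=Y'(0)/\sqrt{1+\mu^2}+o(1)$.
\end{proof}

\subsection{Three kinds of steps}

The set $Z$ will consist of the iterates and the origin, with $\Phi_i(0)=-\delta V_1^2$ for all $i$. We take $K_i=\conv(Z\cup\{y^k:i_k=i\})$. At every step the labelled objective changes by
\begin{equation}\label{eq:labelled}
 \Delta_k\Phi_{i_k}=\ip{\xi_k}{v^{k+1}} .
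\end{equation}
Hence $x^{k+1}$ may be replaced by $x^k$ in condition (b).

\paragraph{Initial steps.} These bring the trajectory onto the track at a time when $\beta_k$ is close to $1$. Put
\[
 k_0=\lceil\Lambda/V_1\rceil,\qquad \gamma=\frac{4(A+1)V_1}{k_0},\qquad
 \tau=\frac{\mu}{8(A+1)\Lambda},\qquad w=\tau u_0-e_1,
\]
where the horizontal unit vector $u_0$ is chosen below. Let $r_k=\gamma w$ for $k<k_0$. Then $v^k=n_k\gamma w$ for $k\le k_0$, with $n_0=0$ and $n_{k+1}=\beta_kn_k+1$. Induction with \eqref{eq:typeA} gives $k/(A+1)\le n_k\le k$. Therefore
\[
 a:=\tfrac12(1+\tau)\beta_{k_0}n_{k_0}\gamma\in[V_1,\,4(A+1)V_1].
\]
The number $a$ does not depend on $u_0$, because the rule sees only step lengths. Choose $h_0=o(1)$ and $u_0$ with $Y(h_0)-Y(0)=au_0$, and position the trajectory by
\[
 x^{k_0}=Y(0)+ae_1,\qquad x^{k_0+1}=Y(h_0).
\]
Then
\begin{equation}\label{eq:startxi}
 \xi_k=-\ell\gamma w\quad(k<k_0),\qquad \xi_{k_0}=-\ell a\,\frac{1-\tau}{1+\tau}\,(u_0+e_1).
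\end{equation}
The steps $k\le k_0$ have label $1$, all objectives change by the same amount, and $\Phi_i(x^{k_0+1})=G_i$.

We call $x^0,\ldots,x^{k_0}$ the \emph{ramp}. Its points have the form $x^{k_0}-tw$ with $0\le t\le\gamma k_0^2\le8(A+1)\Lambda$. Such a point has values $G_i+\ell\gamma\norm w^2t$ and horizontal part $Y(0)-t\tau u_0$, where $t\tau\le\mu$.

All later iterates are \emph{track points} $x^k=Y(s_k)$, with $s_k$ increasing; put $s_{k_0}=0$. The \emph{speed} at a track point is the length of the last chord, $\norm{Y(s_k)-Y(s_{k-1})}$. It will always lie in $[V_1/3,2V_m]$, so it is $o(1)$. Also $\beta_k\ge1-AV_1/\Lambda$ for $k\ge k_0$.

For a step $k>k_0$, write $s=s_k$ and $s+h=s_{k+1}$. Let $V$ and $V^+$ be the old and new speeds, and let $W=\beta_kV$. In the notation of Lemma~\ref{lem:track}(ii), the horizontal part of $\xi_k$ is
\begin{equation}\label{eq:xibar}
 \bar\xi_k=\ell(Wu'-V^+u)=\ell Wu^\perp+\ell\bigl(W\ip{u'}u-V^+\bigr)u .
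\end{equation}
We have $\xi_k=\bar\xi_k$ for $k>k_0+1$, and $\xi_k=\bar\xi_k-\ell\beta_kae_1$ for $k=k_0+1$.

\paragraph{Glides.} A glide uses a nondecreasing $C^2$ \emph{profile} $\Psi$ with $\Psi',|\Psi''|\le\mu\ell V^2$. There is no corner at $s$. We choose $h$ so that $\ip{\xi_k}{v^{k+1}}$ equals $\Delta\Psi:=\Psi(s+h)-\Psi(s)$, that is,
\[
 W\ip{u'}u-V^+=\frac{\Delta\Psi}{\ell V^+}.
\]
For $0<h\le2V$, the right side lies in $[0,2\mu V^2]$ and $\ip{u'}u=1-o(1)$. The intermediate value theorem gives a solution, and it has $V^+=(1+o(1))V$. By \eqref{eq:xibar} and Lemma~\ref{lem:track}(ii),
\begin{equation}\label{eq:glide}
 \bar\xi_k=\ell V^2\bigl(\nu(s)+O(\mu)\bigr),\qquad
 (V^+)^2=\beta_k^2V^2-\bigl(3+O(\mu)\bigr)V^4-\frac{2\Delta\Psi}{\ell}.
\end{equation}
The labelled objective rises by $\Delta\Psi$, and the others stay constant. A \emph{plain} glide has label $1$ and $\Psi\equiv0$.

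\paragraph{Kicks.} A kick has a label $i\ge2$. We add a corner at $s$ and choose $h=o(1)$ with $V^+=\sqrt{1+\kappa}\,W$. By Lemma~\ref{lem:track}(ii), the angle $\vartheta$ between $u'$ and $u$ satisfies $\theta^2\le1-\cos\vartheta\le2\theta^2$. Hence \eqref{eq:xibar} gives
\begin{equation}\label{eq:kick}
 \xi_k=\ell\theta V\bigl(\nu(s)+O(\mu)\bigr),\qquad \ip{\xi_k}{u'}>0>\ip{\xi_k}u .
\end{equation}
The other objectives stay constant, and objective $i$ drops by
\begin{equation}\label{eq:drop}
 -\Delta_k\Phi_i=\ell W^2\bigl(1+\kappa-\sqrt{1+\kappa}\cos\vartheta\bigr)
 \le\bigl(1-\tfrac\eps2\bigr)W^2(1-\cos\vartheta)\le2\theta^2V^2 .
\end{equation}

\subsection{The schedule}

We combine the steps into four operations.

\emph{Rest.} Make plain glides until the parameter has advanced by at least $1$. Let $V\ge V_1/3$ be the initial speed. As long as the speed exceeds $V/2$, at most $4/V$ steps are made. By \eqref{eq:glide}, the relative loss of squared speed is at most
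\[
 \frac4V\Bigl(\frac{2AV_1}\Lambda+4V^2\Bigr)\le\frac{24A}\Lambda+16V\le\frac\kappa4 .
\]
So the speed never falls to $V/2$, and this bound holds for the whole rest.

\emph{Coast$(V')$.} Starting from a speed at least $V'$, make plain glides until the speed is at most $V'$. This terminates by \eqref{eq:glide}, with a speed in $[V'/2,V']$.

\emph{Boost$(i,V')$.} Starting from a speed at most $V'$, rest. Then, while the speed is below $V'$, make a kick with label $i$ followed by a rest. Each round multiplies the squared speed by a factor in $[1+\kappa/2,1+\kappa]$. The final speed lies in $[V',2V']$. By \eqref{eq:drop}, $\Phi_i$ drops in total by at most
\begin{equation}\label{eq:cost}
 2\theta^2V'^2(1+2/\kappa)\le9V'^2/\eps .
\end{equation}

\emph{Climb$(i,H)$.} This is used at an initial speed $V$ with $0\le H\le\delta V^2$. Fix a nondecreasing $C^2$ function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Rest, arriving at some $x^l$. Make glides with label $i$ and profile $\Psi(t)=\Phi_i(x^l)+H\chi(t-s_l)$ until the parameter passes $s_l+1$, and rest again. This raises $\Phi_i$ by $H$. The estimate for a rest and \eqref{eq:glide} bound the loss of squared speed by $(3\kappa/4+2\delta/\ell)V^2$. For small $\delta$ the speed thus stays above $V/2$, and the profile satisfies the required bounds.

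\medskip
Let the procedure $\mathsf P_1$ be Coast$(V_1)$. For $i\ge2$ define $\mathsf P_i$ as follows.
\begin{enumerate}
\item Coast$(V_{i-1})$.
\item Repeat $\lfloor\delta^4/V_{i-1}\rfloor$ times: Boost$(i,V_{i-1}/\delta)$; if $i\ge3$, climb with label $i-1$ to restore the value $\Phi_{i-1}=G_{i-1}$; run $\mathsf P_{i-1}$.
\item Boost$(i,V_i)$.
\end{enumerate}
The climbs are allowed, because $G_{i-1}=\delta(V_{i-1}/\delta)^2$ by \eqref{eq:scales}. Suppose that $\mathsf P_i$, $i\ge2$, starts with $\Phi_i=G_i$ and with speed at least $V_{i-1}$. By induction on $i$, each of its boosts with label $i$ starts at a speed in $[V_{i-1}/2,2V_{i-1}]$, and it ends at a speed in $[V_i,2V_i]$. By \eqref{eq:cost}, it lowers $\Phi_i$ by at most
\[
 \frac9\eps\bigl(\delta^2V_{i-1}+V_i^2\bigr)=\frac{18\delta}\eps\,G_i\le G_i .
\]

The whole trajectory $x^0,\ldots,x^{\bar N}$ has four parts:
\begin{enumerate}
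\item the initial steps;
\item Boost$(i,V_i)$ for $i=2,\ldots,m-1$;
\item the procedure $\mathsf P_m$;
\item Climb$(1,\delta V_m^2)$ without its closing rest, modified so that all objectives rise by the same amount.
\end{enumerate}
Along this trajectory all values $\Phi_i(x^k)$ are nonnegative. They are at most $G_i$ at the track points preceding the last climb. Every kick with label $i$ has speed at least $V_{i-1}/3$.

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first check the conditions of Lemma~\ref{lem:interp}.

\emph{Condition (b) for $k\le k_0$.} For $k<k_0$, the affine function in (b) is $-\ell\gamma\ip w{z-x^{k_0}}$, and it equals $\Phi_1$ on the ramp. For horizontal $z$,
\[
 \ip w{z-x^{k_0}}=a+\tau\ip{u_0}{z-Y(0)} .
\]
By Lemma~\ref{lem:track}(iii), this is positive at track points and at least $\tau\mu^2/2$ at the origin. Since $\gamma\ge V_1^2/\Lambda$, (b) holds for small $\delta$. For $k=k_0$, the quantity $\ip{u_0+e_1}{z-x^{k_0+1}}$ is nonnegative at all iterates and at least $\mu^2/2$ at the origin. So (b) follows from \eqref{eq:startxi} and $a\ge V_1$.

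\emph{Condition (b) for $k>k_0$.} We may replace $\xi_k$ by $\bar\xi_k$, because $\ip{e_1}z\ge0$ on $Z$. Write $\bar\xi_k=T(\nu(s)+O(\mu))$, where $T=\ell V^2$ for a glide and $T=\ell\theta V$ for a kick. Call a track point $x^j$ \emph{near} if $|s_j-s|<1/4$, and call the ramp points near if $s<1/4$. All other points of $Z$ are \emph{far}.

For far $z$, Lemma~\ref{lem:track}(i) gives $\ip{\bar\xi_k}{z-x^k}\le-T/20$. It thus suffices to have
\[
 \Phi_{i_k}(x^k)+\delta V_1^2\le T/20 .
\]
The left side is $O(\delta V^2)$ for a plain glide and for a glide in a climb. For a kick with label $i$ it is at most $2\delta V_{i-1}\le6\delta V$. So the inequality holds for small $\delta$.

Next consider the near points of a glide. The function $t\mapsto\ip{\bar\xi_k}{Y(t)}-\Psi(t)$ is strictly concave for $|t-s|\le1/4$. It takes equal values at $s_k$ and $s_{k+1}$, and hence smaller values at the other near $s_j$. By construction $\Phi_{i_k}(x^j)\ge\Psi(s_j)$ at near track points, with equality for $j=k,k+1$. This gives (b) at these points. If $s<1/4$, the glide is plain and $\ip{\bar\xi_k}{Y}$ increases strictly on $[0,s]$. Then $\ip{\bar\xi_k}{u_0}>0$, so every ramp point $z$ satisfies
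\[
 \ip{\bar\xi_k}z\le\ip{\bar\xi_k}{Y(0)}<\ip{\bar\xi_k}{x^k},
\]
which gives (b) on the ramp.

For a kick we have $s\ge1$. Concavity and \eqref{eq:kick} show that near points satisfy $\ip{\xi_k}{x^j-x^k}\le0$ for $j\le k$, and $\ip{\xi_k}{x^j-x^{k+1}}\le0$ for $j\ge k+1$. The kick lies between two rests, so $\Phi_{i_k}$ is constant on each of these two groups. This proves (b).

\emph{Condition (a).} For each step $k>k_0$, the vector $u^\perp$ is orthogonal to $v^{k+1}$ and is a positive multiple of $\nu(s)+O(\mu)$. The argument for a plain glide shows that $\ip{u^\perp}\cdot$ is maximal at $x^k$ and $x^{k+1}$, and strictly smaller at the origin and at every $x^j$ with $j\ne k,k+1$. So the track points are distinct extreme points of $\conv Z$, and (a) holds there.

The function $\ip{u_0+\tau e_1}{\cdot-x^{k_0}}$ vanishes on the ramp. By Lemma~\ref{lem:track}(iii), it is at least $(1-\tau)a$ on the rest of $Z$. The ramp thus spans a face of $\conv Z$. Each $\Phi_i$ is affine on the ramp, so (a) holds there too.

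\emph{Condition (c).} Except at kicks, $\Delta_k\Phi_j\le\Delta_k\Phi_{i_k}$ and there is nothing to prove. Let step $k$ be a kick, let $j\ne i_k$, and put $b=u^\perp/\norm{u^\perp}$. We have just seen that $\ip b{z-x^k}\le0$ on $Z$. Consider $y^l=x^{l+1}-r_l$ with $l\ne k$. If $x^{l+1}$ is far, then $\ip b{y^l-x^k}\le0$, because the margin in Lemma~\ref{lem:track}(i) is fixed and $r_l=o(1)$. If $x^{l+1}$ is near, then step $l$ belongs to an adjacent rest, and $\norm{r_l}=O(V^2)$. Thus $\ip b{\cdot-x^k}\le O(V^2)$ on $K_j$.

On the other hand, $\ip b{y^k-x^k}=W\sin\vartheta$. Therefore
\[
 f_j(y^k)\ge\tfrac12\bigl(W\sin\vartheta-O(V^2)\bigr)^2\ge\bigl(1-\theta^2-o(1)\bigr)W^2(1-\cos\vartheta).
\]
Since $\theta^2\le\eps/4$, this exceeds the drop \eqref{eq:drop}, and (c) holds. This is the step that requires $\ell<L$.

\emph{Merit values.} By Lemma~\ref{lem:interp}, the method follows the prescribed trajectory. Comparison with the origin gives
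\begin{equation}\label{eq:merits}
 U_k\ge\delta V_1^2\quad(0\le k\le\bar N),\qquad U_{\bar N}\ge\delta V_m^2 .
\end{equation}

\emph{Number of steps.} From now on, constants may depend on $m,\eps,A$. By \eqref{eq:scales}, $V_i\asymp V_m^{2^{m-i}}$. The number of calls to $\mathsf P_1$ is
\[
 M=\prod_{i=1}^{m-1}\lfloor\delta^4/V_i\rfloor\asymp V_m^{-(2^m-2)} .
\]
Each call starts at a speed in $[V_1/\delta,2V_1/\delta]$ and ends at a speed at most $V_1$. By \eqref{eq:glide} and \eqref{eq:typeA}, a step $k$ in such a call lowers the logarithm of the speed by at most $C(1/k+V_1^2)$. Hence
\[
 M\le C(\log\bar N+V_1^2\bar N)\le C(\log V_1^{-2}+2V_1^2\bar N).
\]
Since $m\ge2$, we have $\log V_1^{-2}=o(M)$. Therefore $\bar N\ge cMV_1^{-2}\ge c'V_m^{-2/p}$.

Choose $V_1$ so that $V_m^2=c''N^{-p}$. If $c''$ is small, all the requirements on $V_1$ hold and $\bar N\ge N$. Also $V_1^2\asymp N^{-2^{m-1}p}=N^{-(1+p)/2}$, so \eqref{eq:merits} gives both bounds.

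Finally, the diameter of $X=\conv Z$ is $O((A+1)\Lambda)$, independently of $N$ and of the rule. A rescaling that can be fixed in advance therefore puts the problem in $\PP_m(L,R)$. Rescaling turns a rule of type $A$ into another rule of type $A$, and we run the construction for the rescaled rule.
\end{proof}

\section{Nonconvergence for \texorpdfstring{$\eps\ge3/m$}{larger excess}}\label{sec:cycle}

In Section~\ref{sec:lower} objective $m$ is never restored, and the process ends when it is exhausted. With more objectives, each can recover while the others are active.

\begin{theorem}\label{thm:cycle}
Let $m\ge10$ and $3/m\le\eps<1$. For every prescribed momentum sequence with $\beta_k\to1$, there is a problem in $\PP_m(L,R)$ on $\R^3$ whose iterates are eventually periodic and satisfy $\inf_kU_k>0$.
\end{theorem}
\begin{proof}
Read the indices of vertices and objectives modulo $m$. Put $\vartheta=2\pi/m$, $P_j=(\cos j\vartheta,\sin j\vartheta)$ and $s=2\sin(\vartheta/2)$. Since $\ell\le1-3/m<(1-2/m)\cos^2(\pi/m)$ and $\cos\vartheta>2/3$, we can choose $d$ with
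\begin{equation}\label{eq:d}
 \tfrac12\ell s^4<d<\min\Bigl\{\ell s^4,\ \tfrac12\ell s^2\cos\vartheta,\ \tfrac12\bigl(1-\tfrac2m\bigr)s^4\cos^2\tfrac\pi m\Bigr\}.
\end{equation}
Let $\Phi_i$ take the values $d,0,-d$ at $P_i,P_{i+1},P_{i+2}$, and let it rise by $2d/(m-2)$ along each of the other $m-2$ edges. Put $\Phi_i(0)=-2d$ and $Q_i=2P_i-P_{i-1}$, and let
\[
 K_i=\conv\{P_1,\ldots,P_m,Q_i\}\times\R .
\]
The planar part of $x^k$ will be $P_k$, and step $k$ has label $k$. In particular $y^k\in K_k$.

\emph{The cycle.} We check (b) and (c) of Lemma~\ref{lem:interp} in the plane when $\beta_k$ is close to $1$. For $\beta_k=1$ we have $\xi_k=\ell s^2P_k$. Then $\ip{\xi_k}{z-P_{k+1}}$ equals $\ell s^4/2$ at $P_k$, zero at $P_{k\pm1}$, and $-\ell s^2\cos\vartheta$ at the origin. At the remaining vertices it is at most $\ell s^2(\cos2\vartheta-\cos\vartheta)\le-\ell s^4$. By \eqref{eq:d} and $\Phi_k(P_{k-1})>0$, condition (b) is strict for $z\ne P_{k+1}$. It therefore persists for $\beta_k$ near $1$.

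Condition (c) is immediate for $j=k-1$, since this objective also drops by $d$. For the other $j\ne k$, measure angles from $P_j$. The point $Q_j$ has polar angle $\varphi\in(0,\vartheta)$ and lies on the line of the edge with normal angle $-\vartheta/2$. So it lies strictly beyond only those edges whose normal angles belong to $(-\vartheta/2,2\varphi+\vartheta/2)$. These are among $P_jP_{j+1}$ and $P_{j+1}P_{j+2}$. Hence $K_j$ lies on the inner side of the line $P_kP_{k+1}$, and
\[
 f_j(y^k)\ge\tfrac12(\beta_ks\sin\vartheta)^2=\tfrac12\beta_k^2s^4\cos^2\tfrac\pi m\ge d+\frac{2d}{m-2}
\]
for $\beta_k$ near $1$, by \eqref{eq:d}. This is (c). Fix $k_0\ge2$ such that both conditions hold for $k\ge k_0-1$.

\emph{Entering the cycle.} Define heights by $z_{-1}=z_0$ and
\[
 z_{k+1}-z_k=\beta_k(z_k-z_{k-1})-(k_0-k)/\ell\qquad(0\le k<k_0),
\]
with $z_0$ chosen so that $z_{k_0}=0$. Put $z_k=0$ for $k>k_0$. Since $z_0>z_1>\dots>z_{k_0}$, there is a strictly convex $C^1$ function $G$ on $[0,\infty)$ with $G(0)=0$ and $G'(z_{k+1})=k_0-k$ for $0\le k<k_0$. For a large $M$ set
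\[
 x^k=(P_k,Mz_k),\qquad \Phi_i(x^k)=\Phi_i(P_{k_0})+M^2G(z_k)\quad(k<k_0),
\]
identifying the plane with $\R^2\times\{0\}$. Let $Z$ consist of the iterates and the origin.

For $k<k_0$ all objectives have the same increment, so (c) holds. The third component of $\xi_k$ is $MG'(z_{k+1})$ for $k<k_0$ and is nonpositive afterwards. If $z\in Z$ and $x^{k+1}$ have different heights, the vertical terms in (b) give a margin of order $M^2$, while all other terms are bounded independently of $M$. If they are distinct and have the same height, then $k\ge k_0-1$ and the planar check applies. So (b) holds for large $M$.

For large $M$, the tangents of $G$ likewise give affine minorants of every $\Phi_i$ that are exact at the points of positive height. The $P_j$ are extreme points of $\conv Z$. Hence (a) holds. Lemma~\ref{lem:interp} applies, and comparison with the origin gives $U_k\ge d$ for all $k$. The set $X$ is compact, so a rescaling completes the proof.
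\end{proof}

\section{Conclusion}\label{sec:conclusion}

For two or more objectives and the standard momentum rules, the condition $\ell\ge L$ is necessary for a uniform $O(N^{-2})$ merit bound. Just beyond it, the worst-case number of iterations after which the merit stays below $\delta LR$ is of exact order $\delta^{-(2^m-1)}$, compared with $O(\delta^{-1/2})$ at $\ell=L$. Convergence itself survives up to a relative stepsize excess of exact order $1/m$.

Three questions remain. The problems in Theorem~\ref{thm:lower} depend on $N$ and have growing dimension, so the asymptotic rate on a fixed problem is not determined. Both constructions use polyhedral terms $g_i$, and we have not proved the lower bounds with $g_i\equiv0$. Finally, the constant in the convergence threshold is known only to lie between $c_0$ and $3$.

\end{document}
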